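# Classical memory cost of continuous-time renewal ensembles, and a quantum advantage over all classical simulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum devices can simulate some continuous-time renewal processes with finite memory entropy where every classical predictor needs infinite memory. Entropy is the cost per copy of simulating a large ensemble, however, and the cheapest classical simulator of an ensemble need not be a predictor. We determine its cost up to a logarithmic term. For every stationary renewal process with a waiting-time density of finite mean, the least classical memory per copy, at vanishing error and arbitrarily fine time resolution, lies between $C_W$ and $C_W+3\log_2(C_W+3)+17$ bits. Here $C_W$ is Wyner's common information between the time since the last event and the time to the next. For unimodal densities the quantum saving is then at most logarithmic in the excess entropy, and the uniform density needs fewer than 3.33 classical bits. An infinite advantage survives elsewhere. Among densities on a bounded interval whose square root has Sobolev regularity $\alpha>0$, the quantum cost is always finite, while the classical cost is finite for $\alpha>1/2$ and generically infinite for $\alpha\le1/2$. We also give Gaussian processes with bounded quantum cost whose classical cost, in bits per copy, grows at least as a power of the inverse timestep.

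---

A simulator must carry information from one moment to the next, and the amount it carries measures the structure of the process it imitates. Computational mechanics quantifies this for predictors, whose memory is a function of the observed past [1]. Quantum predictors can store less than classical ones [2].

The contrast is greatest in continuous time. A classical predictor of a non-Poissonian renewal process must track a real number, and its entropy diverges as the timestep shrinks [3,4]. Elliott and Gu [4] constructed quantum machines (q-machines) whose entropy stays finite for the uniform and delayed Poisson processes, and suggested that such unbounded compression is typical. Related results cover cyclic walks [5] and semi-Markov processes [6].

These comparisons leave a question open. They give entropy its meaning through an ensemble of simulators sharing one memory, but they allow the classical side only predictors. A general classical simulator can settle parts of its future in advance, which can save memory [7], and it can treat the copies jointly. Separations from general hidden Markov models are known for the number of states of a single simulator [8–10], and for communication in distributed sampling [11]. The former do not bound the cost per copy of an ensemble, where an expensive component may be shared.

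Here, we find the classical cost of every renewal ensemble, up to a logarithmic term. It is set by Wyner's common information [12] across a single instant. In both examples of Ref. [4], the divergence turns out to be the cost of a clock, which all copies can share. We then identify a sharp regularity threshold below which the quantum advantage is generically infinite against all classical simulators. Proofs are in the technical appendix.

**Framework.** Logarithms are to base 2. A renewal process emits at intervals drawn independently from a density $\phi$. We assume throughout that the mean $1/\mu$ is finite and that the process is stationary. The time $A$ since the last emission and the time $B$ to the next have joint density $\mu\phi(a+b)$. The excess entropy is $E=I(A;B)$.

With $\psi=\sqrt\phi$, the q-machine of Ref. [4] is an exact simulator whose memory has the steady state
$$\rho(a,b)=\mu\int_0^\infty\psi(t+a)\psi(t+b)\,dt .$$
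We write $C_q$ for its von Neumann entropy.

Divide time into steps of length $\delta$, and call their boundaries *cuts*. The *record* of a process lists the number of emissions in each step. A *simulator* of $N$ copies over $L$ steps has a memory with $D$ classical states, or of quantum dimension $D$. In each step it applies a stochastic map or quantum instrument to this memory and outputs the next entry of all $N$ records. Fresh randomness and workspace within a step are free. Everything carried across a cut, including random numbers and earlier outputs, counts as memory.

The operation may depend on the step number. This is the shared clock. It can be made internal by adding a counter modulo $L$, started uniformly at random, and restarting the simulator when the counter wraps. The resulting machine is autonomous and stationary, and its error on a window of $\ell$ steps rises by at most $\ell/L$. The counter costs $\log L$ bits for the whole ensemble.

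A rate $R$ is *achievable* if, for every $L$, there are simulators with $\limsup_{N\to\infty}N^{-1}\log D\le R$ whose output approaches $N$ independent records in total variation. Let $R_c(\delta)$ and $R_q(\delta)$ be the infima of the achievable classical and quantum rates. Let $R_c$ and $R_q$ be their upper limits as $\delta\to0$. All our upper bounds hold for every $\delta$, and our lower bounds on $R_c$ and $R_q$ also hold for the lower limits. Standard arguments (Appendix A) give
$$E\le R_q\le\min(C_q,R_c).\tag{1}$$

The common information $C_W(F;G)$ of two random variables is the infimum of $I(W;FG)$ over variables $W$ that make $F$ and $G$ conditionally independent [12]. For a renewal process we write $C_W=C_W(A;B)$.

**Classical memory of renewal ensembles.** Common information is the cost of passing correlations across one cut. A simulator must serve all cuts at once, and cannot consult its earlier outputs. In general this is a coordination problem on a line network [13], here with a diverging number of nodes. For renewal processes the extra demands cost very little.

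**Theorem 1.** *For every stationary renewal process with a density of finite mean,*
$$C_W\le R_c\le C_W+3\log(C_W+3)+17 .\tag{2}$$
*In particular, $R_c$ is finite if and only if $C_W$ is finite.*

The simulator has three components.

1. At each emission, it assigns the coming gap to a *tile*: a pair of dyadic time intervals, short compared with the gap, that contain its two ends. Tiles are fixed relative to the shared clock, so their labels need no updating as time passes.
2. Within a tile, it passes from the starting time to the finishing time through a common variable. With the help of a random seed, this variable is stored as a short index [14].
3. It draws the seeds of all $N$ copies jointly from a codebook [15], and keeps each codeword only while its tile can be in use.

The labels, indices and seeds together cost little more than $C_W$, however small $\delta$ is.

**Limits to the quantum advantage.** Call a density *unimodal* if it is nondecreasing up to some point and nonincreasing after it. It may be discontinuous, unbounded or heavy-tailed. A density with $k$ monotone pieces is a mixture of at most $k$ unimodal ones.

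**Theorem 2.** *If $\phi$ has finite mean and is a mixture of $k$ unimodal densities, then*
$$E\le R_q\le R_c\le E+2\log k+5\log(E+2\log k+33)+50 .\tag{3}$$

For these processes the classical and quantum rates are finite or infinite together. When they are finite, no quantum simulator saves more than $O(\log[k(E+2)])$ bits per copy. The proof adapts the dyadic decomposition of Li and El Gamal [16], who bounded the common information of log-concave distributions.

**Infinite advantage over all classical simulators.** Theorem 1 also shows where to look for a true separation. For $\alpha>0$, let $\mathcal S_\alpha$ be the set of normalised wavefunctions $\psi\ge0$ that vanish outside $[0,1]$ and have finite Sobolev norm
$$\|\psi\|_\alpha^2=\sum_{l\in\mathbb Z}(1+|l|)^{2\alpha}|\hat\psi_l|^2 .$$
Here $\hat\psi_l$ are the Fourier coefficients on $[0,2]$. This is a complete metric space. A property is *generic* if it holds on a countable intersection of dense open subsets.

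**Theorem 3.** *Consider renewal processes with $\sqrt\phi\in\mathcal S_\alpha$.*

*(i) For every $\alpha>0$, all of them have $R_q\le C_q<\infty$.*

*(ii) If $\alpha>1/2$, all of them have $R_c<\infty$.*

*(iii) If $0<\alpha\le1/2$, generically $R_c=\infty$.*

The separation arises from forbidden waiting times. Cutting a narrow hole in $\phi$ changes the wavefunction only slightly. Classically, each value of the common variable must rule out the hole by itself, because probabilities cannot cancel. A dense set of holes makes this impossible with finite information. A single forbidden time is already known to force many classical states [9].

**Examples.** For the uniform density on $[0,1]$, Ref. [4] finds $E\approx0.4427$ and $C_q\approx1.2809$, against infinite memory for classical predictors. A simple dyadic simulator (Appendix F) gives
$$R_c<3.33 .$$
The quantum saving is therefore below three bits per copy. The delayed Poisson density is also unimodal and has finite $E$, so Theorem 2 makes its classical cost finite too.

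Now cut holes in the uniform density. At stage $n=1,2,\dots$, remove an open interval of length $4^{-n}$ from the middle of each of the $2^{n-1}$ remaining intervals. What is left is the Smith–Volterra–Cantor set, of length $1/2$. The uniform density on this set has
$$C_q<\infty,\qquad R_c=\infty .$$

Outside the renewal class, a linear filter is enough to give an infinite advantage. Let $\xi$ be Gaussian white noise, and add an echo:
$$x(t)=\xi(t)+\int_0^1\kappa(v)\,\xi(t-v)\,dv,\qquad \kappa(v)=\frac{1-\beta}{2}(1-v)^{-\beta}.\tag{4}$$
The record now lists the integral of $x$ over each step, and the rates are defined as before.

**Theorem 4.** *For the process (4) with $0<\beta<1/2$, the rate $R_q(\delta)$ is bounded uniformly in $\delta$, whereas $R_c(\delta)\ge\delta^{-\beta}/32$ for all $\delta<1/4$.*

This divergence is a power law in the number of bits, compared with the logarithmic divergence for predictors in Refs. [4,5].

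**Discussion.** For ensembles of renewal processes, common information determines the classical memory up to a logarithmic term. It separates two sources of divergent classical cost. One is timekeeping, which is paid for once. The other is correlation between past and future that has no finite classical mediator, and this is paid for by every copy. Quantum memory can remove either. The typicality suggested in Ref. [4] holds against all classical simulators below the threshold of Theorem 3, in the topological sense, and fails above it.

Our classical simulators are generative: their memory contains decisions about the future. They are therefore consistent with the infinite cost of classical prediction. Our rates take $N\to\infty$ and the error to zero before $\delta\to0$, and they do not count computation. For a single copy the clock is not negligible.

We have not determined whether the logarithmic term in Eq. (2) is necessary, or whether $R_q<R_c$ for the uniform density. A counterpart of Theorem 1 for $R_q$ also remains open.

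## Technical Appendix

We use two elementary facts repeatedly. A nonnegative integer variable of mean at most $a$ has entropy at most $\log[e(a+1)]$, and a signed one with mean modulus at most $a$ needs at most one more bit. Also, with $T=A+B$, the ratio $A/T$ is uniform on $(0,1)$, so
$$\mathbb E\log(T/A)=\mathbb E\log(T/B)=\log e,\qquad \mathbb E|\log(A/B)|=2 .\tag{5}$$

**A: General bounds.**

**Lemma 1.** *For variables in Euclidean spaces, $C_W$ is lower semicontinuous under convergence in distribution.*

*Proof.* Let $P$ be the joint law. Identifying $W$ with the pair $(p,q)$ of conditional laws gives
$$C_W=\inf_\pi\int\mathrm{KL}(p\otimes q\,\|\,P)\,d\pi,\qquad\text{subject to}\quad\int p\otimes q\,d\pi=P .$$
Let $P_n\to P$, and choose nearly optimal $\pi_n$. The $P_n$ are tight, so by Markov's inequality the $\pi_n$ are tight. Along a subsequence realising the lower limit, $\pi_n\to\pi$. Testing on products of bounded continuous functions shows that $\pi$ is admissible for $P$. Relative entropy is nonnegative and jointly lower semicontinuous, so the portmanteau theorem gives the claim. ∎

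**Lemma 2.** *Let $F$ and $G$ be Euclidean-valued functions of finite stretches of the record before and after a cut. Then $R_c(\delta)\ge C_W(F;G)$ and $R_q(\delta)\ge I(F;G)$.*

*Proof.* By Lemma 1 and the lower semicontinuity of mutual information, we may quantise $F$ and $G$ to finitely many values. We follow Wyner's converse [12].

Let $\tilde F^N,\tilde G^N$ be the simulated values. They are conditionally independent given the classical memory $M$ at the cut. Vanishing total variation gives $H(\tilde F^N\tilde G^N)=NH(FG)-o(N)$. For an independent uniform copy index $J$,
$$\log D\ge H(\tilde F^N\tilde G^N)-\sum_iH(\tilde F_i\tilde G_i|M)=N\,I(MJ;\tilde F_J\tilde G_J)-o(N).$$
The variable $(M,J)$ makes $\tilde F_J$ and $\tilde G_J$ conditionally independent, and their law tends to that of $(F,G)$. Lemma 1 gives the classical bound.

For quantum memory, Holevo's bound gives $\log D\ge I(\tilde F^N;\tilde G^N)=NI(F;G)-o(N)$. ∎

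For a renewal process, let $F$ and $G$ be the distances from a cut to the nearest nonempty steps on either side, capped at $1/\delta$. They converge in distribution to $(A,B)$ as $\delta\to0$. Hence $R_c\ge C_W$ and $R_q\ge E$.

**Lemma 3.** *Suppose that for every $L$ an exact single-copy quantum simulator, possibly of infinite dimension, has memory entropy at most $S$ at every cut. Then $R_q(\delta)\le S$.*

*Proof.* Run $N$ copies and apply Schumacher compression at each cut, at a rate slightly above $S$. The typical-subspace projection succeeds with probability tending to one. By gentle measurement, it changes the joint state of the memory and the earlier outputs by $o(1)$ in trace norm [17]. These errors add over the finitely many cuts. ∎

Applied to the q-machine, this gives $R_q\le C_q$. Quantum simulators include classical ones, which completes Eq. (1).

**B: Storing random seeds.** Consider an exact single-copy sampler over $L$ steps that carries a discrete state $K_n$ across cut $n$. It may also read independent random *seeds* $Z_1,\dots,Z_r$, each during a prescribed range of consecutive steps. A seed is *held* at the cuts interior to its range. Let $X$ be the record, and put $\iota_i=I(Z_i;X,Z_1,\dots,Z_{i-1})$, assumed finite.

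**Lemma 4.** *Over these $L$ steps, $N$ copies can be simulated classically with vanishing error at any rate above*
$$\max_n\Big[H(K_n)+\sum_{i\text{ held at }n}\iota_i\Big].$$

*Proof.* We use the soft covering lemma, which holds for general alphabets [15]. Suppose $I(Z;V)<R$. Draw a codebook of $\lceil2^{NR}\rceil$ independent words from $P_Z^{\otimes N}$, and pass a uniformly chosen word through $N$ copies of the channel $Z\to V$. Then the expected total variation between the output law and $P_V^{\otimes N}$ tends to zero.

For each $i$, draw an independent codebook of rate $\iota_i+\eta$, and replace the $N$ seeds $Z_i$ by a uniformly chosen codeword. Its index is drawn when first needed and stored only while the seed is held.

Make the replacements in the order $i=1,\dots,r$. Averaged over their codebooks, the seeds already replaced have their original product law. By convexity of total variation, the expected change in the output law at replacement $i$ is therefore at most the soft covering error for $V=(X,Z_1,\dots,Z_{i-1})$. This tends to zero.

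Averaged over all codebooks, the $N$ states at each cut also have their original product law. With probability tending to one they lie in a typical set of size at most $2^{N(H(K_n)+\eta)}$. Store only typical values, and use a default value otherwise. Some choice of codebooks makes the sum of all these errors vanish. Finally let $\eta\to0$. ∎

**C: Proof of Theorem 1.** The lower bound was proved in Appendix A. For the upper bound, fix $W$ making $A$ and $B$ conditionally independent, with $C=I(W;AB)<\infty$. It suffices to prove the bound with $C$ in place of $C_W$. Fix an integer $m\ge4$, to be chosen at the end.

*Tiles.* A gap is a pair $s<u$ of consecutive emission times. For $j\in\mathbb Z$ put
$$d_j=\lfloor2^{-j}u\rfloor-\lfloor2^{-j}s\rfloor .$$
We have $|d_j-2d_{j+1}|\le1$, with $d_j\to\infty$ as $j\to-\infty$ and $d_j\le1$ for large $j$. There is therefore a unique *level* $j$ with $d_j\ge m>d_{j+1}$, and $d=d_j$ satisfies $m\le d\le2m-1$. The tile of the gap is the square containing it of the form
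$$Q=Q_-\times Q_+,\qquad Q_-=2^j[i,i+1),\quad Q_+=2^j[i+d,i+d+1).$$
Tiles partition the half-plane $s<u$. A time translation by a multiple of $2^{j+1}$ maps a tile of level $j$ to a tile, and we call such tiles *equivalent*.

Since $Q_-$ lies wholly before $Q_+$, at most one gap of a realisation lies in $Q$. One does so with probability
$$p_Q=\mu\iint_Q\phi(u-s)\,ds\,du .$$
Ignore tiles with $p_Q=0$. Let $P_Q$ be the conditional law of the gap $(S,U)$ in $Q$, and let $c_Q$ be its common information. Equivalent tiles have the same $p_Q$ and $c_Q$.

Call $Q$ *open* at time $t$ if $t\in2^j[i,i+d+1)$. Call it *inner* if in addition $t\notin Q_-\cup Q_+$. In each equivalence class, at most two tiles are open but not inner, and at least $\lfloor(d-1)/2\rfloor\ge(m-2)/2$ are inner. So for any $f_Q\ge0$ that is constant on classes,
$$\sum_{\rm open}p_Qf_Q\le\Big(1+\frac4{m-2}\Big)\sum_{\rm inner}p_Qf_Q .\tag{6}$$

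*Cost of the tile label.* Let $Q_t$ be the tile of the gap $(t-A,t+B)$ in progress at time $t$. Each event $\{Q_t=Q\}$ is the intersection of a condition on $A$ and a condition on $B$. Thus $A$ and $B$ remain independent given $W$ and this event. For an inner tile, the event has probability $p_Q$ and gives the gap the law $P_Q$. The chain rule yields
$$C=I(W;Q_t)+I(W;AB|Q_t)\ge I(W;Q_t)+\Sigma,\qquad\Sigma:=\sum_{\rm inner}p_Qc_Q .\tag{7}$$
In particular $\Sigma\le C$. Every tile is inner at some time, so every $c_Q$ is finite.

We next show that $W$ nearly determines $Q_t$. At a given level, at most $\sum_{d=m}^{2m-1}(d+1)\le2m^2$ tiles are open. The level $j$ of $Q_t$ satisfies $(m-1)2^j<T<2m\,2^j$, so $|j-\log(T/m)|\le1$.

Draw $A'$ from the law of $A$ given $W$, conditionally independently of $(A,B)$. Then $(A',B)$ has the same law as $(A,B)$. By Eq. (5),
$$\mathbb E\big|j-\lfloor\log(A'/m)\rfloor\big|\le2+\mathbb E\log(T/B)+\mathbb E|\log(B/A')|=4+\log e .$$
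This integer has entropy below 6, so $H(j|W)=H(j|WA')<6$. Hence $H(Q_t|W)\le2\log m+7$, and Eq. (7) gives
$$H(Q_t)\le C-\Sigma+2\log m+7 .\tag{8}$$

*Coding within a tile.* For each $Q$ choose $W_Q$ making $S$ and $U$ conditionally independent under $P_Q$, with $I(W_Q;SU)\le c_Q+\eta$.

We apply the strong functional representation lemma (Ref. [14], Theorem 1 and its proof). It provides a seed $Z_Q$ independent of $S$, and a positive integer $K_Q$ determined by $(S,Z_Q)$, with two properties. First, $W_Q$ can be realised as a function of $(K_Q,Z_Q)$. Second,
$$H(K_Q)\le I(W_Q;S)+\log[I(W_Q;S)+1]+4 .$$
By the chain rule,
$$H(K_Q)+I(W_Q;U|S)\le f_Q:=c_Q+\eta+\log(c_Q+\eta+1)+4 .\tag{9}$$
This division into message and shared randomness is the one used in channel synthesis [15].

*The sampler.* Give the tiles independent seeds. Start at time 0 in a special waiting state, and make the first emission at a time distributed as $B$. After an emission at time $s$, do the following.

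1. Choose a tile with $s\in Q_-$, with probability $\int_{Q_+}\phi(u-s)\,du$.
2. Compute $K_Q$ from $(s,Z_Q)$, and forget $s$.
3. Make the next emission at a time drawn from the law of $U$ given $W_Q$.

The finishing time need not be stored. In a step beginning at $t$, it is drawn afresh from its law given $W_Q$ and $U\ge t$, and is discarded if it falls beyond the step. Only $(Q,K_Q)$ crosses a cut.

Each tile is used at most once, and its seed is unread until then. Given the history, $s$ and $Q$, the finishing time therefore has law $P_Q(\cdot|s)$. So the gaps are independent with density $\phi$, and the sampler is exact.

The stored label is a function of $Q_t$; the waiting state corresponds to $Q_-\subset(-\infty,0)$. For any other tile, $\{Q_t=Q\}$ is contained in the event that $Q$ is used, and concavity of entropy gives
$$\Pr(Q_t=Q)\,H(K_Q|Q_t=Q)\le p_QH(K_Q).$$
The state at $t$ thus has entropy at most
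$$H(Q_t)+\sum_{\rm open}p_QH(K_Q).\tag{10}$$

*Cost of the seeds.* A seed is held only at cuts where its tile is open. Let $\mathcal G$ consist of the tiles with $Q_-\subset[0,\infty)$ that are open at one of the cuts $0,\delta,\dots,L\delta$. Any other tile used during the simulation lies within one step, so its seed is fresh randomness. By Eqs. (6) and (7), $\sum_{\mathcal G}p_Qf_Q<\infty$.

For any $\mathcal F\subset\mathcal G$,
$$I(Z_{\mathcal F};\text{emission times},Z_{\mathcal G\setminus\mathcal F})=\sum_{Q\in\mathcal F}p_Q\,I(W_Q;U|S).\tag{11}$$
To see this, note that given $Z_{\mathcal G}$ the emission times form a Markov chain. Since no tile is used twice, averaging over $Z_{\mathcal F}$ gives another Markov chain. The two differ only within tiles $Q\in\mathcal F$, where the law of $U$ given $W_Q$ is replaced by $P_Q(\cdot|S)$. The chain rule for their relative entropy gives Eq. (11).

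Keep finitely many seeds separate, and merge the rest into one seed held throughout. By Eq. (11) and summability, the merged seed can be made to cost at most $\eta$. Lemma 4 and Eqs. (9)–(11) now give
$$R_c(\delta)\le\sup_t\Big[H(Q_t)+\sum_{\rm open}p_Qf_Q\Big]+\eta .$$

*Conclusion.* Since $\sum_{\rm inner}p_Q\le1$, Jensen's inequality gives
$$\sum_{\rm inner}p_Qf_Q\le\Sigma+\eta+\log(C+\eta+1)+4 .$$
Insert Eqs. (6) and (8), use $\Sigma\le C$, and let $\eta\to0$:
$$R_c(\delta)\le C+2\log m+\log(C+1)+11+\frac4{m-2}\big[C+\log(C+1)+4\big].$$
Take $m=\lceil4C\rceil+11$. The last term is at most 2, because $\log(C+1)\le C+\tfrac12$. Also $2\log m\le2\log(C+3)+4$. This proves Eq. (2). ∎

**D: Proof of Theorem 2.** Write $\phi=\sum_{i=1}^k\phi_i$, where $\phi_i$ is unimodal with mode $t_i$. Each nonempty set $V=\{\phi_i>y\}$, with $y>0$, is a bounded interval whose closure contains $t_i$. Call its endpoints $v_-<v_+$.

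Give $(A,B,i,y)$ the density $\mu\,\mathbf 1[a+b\in V]$, which has the correct marginal for $(A,B)$. Given $(i,y)$, the point $(A,B)$ is uniform on a trapezium of area at least $v_+|V|/2$.

Let $W$ be the largest dyadic square that contains $(A,B)$ and has its interior in this trapezium. Call its side $\sigma$. Given $(i,y,W)$, and hence given $W$ alone, $(A,B)$ is uniform on the square. Thus $C_W\le H:=H(W)$. Moreover $I(W;A)\le I(A;B)+H(W|B)$, so
$$H\le E+H(W|A)+H(W|B).\tag{12}$$

We need two estimates on $\sigma$.

First, $2\sigma\le|V|$, so each square has conditional probability at most $\sigma/v_+$. Therefore $\mathbb E\log(v_+/\sigma)\le H$.

Second, the parent square does not fit, so $T$ is within $4\sigma$ of an endpoint of $V$. Given $V$, the density of $T$ is proportional to $t$, so its distance to the nearer endpoint is uniform on $(0,|V|/2)$. The positive integer $n=\lceil\log(|V|/\sigma)\rceil$ thus satisfies $\Pr(n>l)\le2^{3-l}$. It follows that $\mathbb En\le5$ and $H(n)\le\log(5e)$.

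Given $A$, we describe $W$ by giving $i$, $n$, $\sigma$ and the dyadic interval containing $B$. Since $|A+B-t_i|\le2^n\sigma$, there are at most $2^{n+2}$ choices for that interval, costing at most 7 bits on average.

To encode $\sigma$, note that $\mathbb E\log(v_+/T)\le\frac12\log e$, the extreme case being $v_-=0$. With Eq. (5),
$$\mathbb E\big|\lfloor\log A\rfloor-\log\sigma\big|\le1+\mathbb E\log\frac{v_+}A+\mathbb E\log\frac{v_+}\sigma\le H+1+\tfrac32\log e .$$
So $H(\sigma|A)\le\log(H+5)+1+\log e$. Adding the four contributions gives
$$H(W|A)\le\log k+\log(H+5)+14,$$
and the same bound holds for $H(W|B)$.

Put $Y=E+2\log k+33$. Equation (12) becomes $H+5\le Y+2\log(H+5)$. If $H$ is finite, this implies $H+5\le2Y$, because $2\log x\le x/2$ for $x\ge16$. Substituting back,
$$C_W\le Y+2\log Y-3 .\tag{13}$$

To remove the assumption that $H$ is finite, condition on the event $\Omega_r=\{|V|\ge1/r,\ v_+\le r\}$. The conditioned law is of the same form, and it has finite $H$ because $\mathbb En\le5$. Its mutual information $E_r$ obeys
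$$\Pr(\Omega_r)E_r\le E+H(\mathbf 1_{\Omega_r}).$$
Letting $r\to\infty$ and applying Lemma 1 proves Eq. (13) in general.

Finally, $C_W+3\le2Y$, so Theorem 1 gives $R_c\le Y+5\log Y+17$. Together with Eq. (1), this is Eq. (3). ∎

**E: Proof of Theorem 3.**

(i) We have $\rho=\mu\Gamma^2$, where $\Gamma$ has kernel $\psi(a+b)$ on $[0,1]^2$. Truncating the Fourier series of $\psi$ to $|l|\le n$ gives a kernel of rank at most $2n+1$. Its squared Hilbert–Schmidt error is $O(n^{-2\alpha})$. The ordered eigenvalues of $\rho$ therefore satisfy
$$\sum_{i>2n+1}\lambda_i=O(n^{-2\alpha}),\qquad\text{and hence}\qquad\lambda_i=O(i^{-1-2\alpha}).\tag{14}$$
Their entropy is finite.

(ii) For $\alpha>1/2$, Sobolev embedding gives $|\phi(t)-\phi(t')|\le\Lambda|t-t'|^\gamma$ for some $\Lambda,\gamma>0$. Draw $y$ uniformly from $(0,\phi(T))$, so that $(A,B,y)$ has constant density $\mu$ on its support.

Let $W$ be the largest dyadic square in $[0,1]^2$ that contains $(A,B)$ and on which $\phi(a+b)>y$. As in Appendix D, $(A,B)$ is uniform on $W$ given $W$. If its side $\sigma$ is less than 1, the parent square fails the condition, so $\Lambda(4\sigma)^\gamma\ge\phi(T)-y$. Since $\Pr(\phi(T)-y<x)\le\mu x$, we obtain $\mathbb E\log(1/\sigma)<\infty$. Thus
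$$C_W\le H(W)\le H(\sigma)+2\,\mathbb E\log(1/\sigma)<\infty,$$
and Theorem 1 applies.

(iii) We first show that *if $\phi$ vanishes almost everywhere on a dense open set, then $C_W=\infty$.* The argument is that of Steinhaus's theorem [18].

Suppose that $I(W;AB)<\infty$. For almost every value of $W$, the conditional law $p\otimes q$ is absolutely continuous with respect to $\mu\phi(a+b)\,da\,db$. So $p$ and $q$ have densities, and $p*q$ vanishes almost everywhere on the dense open set. But $p*q\ge\min(p,1)*\min(q,1)$. The right-hand side is continuous with positive integral, so it is positive on an interval. This is a contradiction.

The law of $(A,B)$ depends continuously on $\psi\in\mathcal S_\alpha$. By Lemma 1, each set $\{C_W>n\}$ is therefore open. It remains to show that $\{C_W=\infty\}$ is dense.

For $0<\alpha\le1/2$, the squared Sobolev norm on the circle is equivalent to
$$\|f\|_2^2+\iint\frac{|f(t)-f(t')|^2}{|t-t'|^{1+2\alpha}}\,dt\,dt' .\tag{15}$$
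In this form, taking absolute values does not increase the norm. Dominated convergence shows that $\min(\psi,M)\to\psi$ as $M\to\infty$, and that $f\mapsto\max(f,0)$ is continuous. The functions
$$g_n(t)=\Big(\sum_{l=1}^n\frac1l\Big)^{-1}\sum_{l=1}^n\frac{\cos\pi lt}{l}$$
satisfy $g_n(0)=1$ and $\|g_n\|_\alpha^2=O(1/\log n)$.

Take a dense sequence $(t_j)$, and put $g=2M\sum_j|g_{n_j}(t-t_j)|$. With $n_j$ large enough, $\|g\|_\alpha$ is as small as we please, while $g\ge M$ on a dense open set. After normalisation,
$$\max\big(\min(\psi,M)-g,\,0\big)$$
belongs to $\mathcal S_\alpha$ and vanishes on that set. Choosing first $M$ and then $g$ makes it arbitrarily close to $\psi$. Theorem 1 completes the proof. ∎

**F: Technical details for the examples.**

*Uniform density.* Place a unit grid at $\theta+\mathbb Z$, with $\theta$ uniform on $[0,1)$. Write positions within a grid cell in binary. Label a gap $(s,u)$ by $*$ if it contains no grid point. Otherwise $u$ has a smaller position than $s$, since $u-s<1$. In that case, label the gap by the longest common prefix $w$ of the two positions.

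Given $s$ and the label $*$, the time $u$ is uniform between $s$ and the next grid point. Given $s$ and the label $w$, it is uniform on the next occurrence of the dyadic interval $w0$. At any cut during the gap, the remaining part of this interval is determined by the label, the current time and $\theta$. The label is therefore a sufficient state for an exact sampler, which we start in stationarity.

Averaged over $\theta$, the state has the same law at every cut. Integrating $\mu(u-s)$, with $\mu=2$, gives $\Pr(*)=1/3$. Each of the $2^{j-1}$ words of length $j-1$ has probability $2\cdot4^{-j}(1-2^{-j})$. The entropy is
$$\frac{\log3}{3}+\frac{22}{9}-\sum_{j\ge1}2^{-j}(1-2^{-j})\log(1-2^{-j})\approx3.329 .$$
The seed $\theta$ is independent of the record, so Lemma 4 gives $R_c<3.33$.

*Cantor density.* The removed intervals are dense, so $R_c=\infty$ by Appendix E. Summing over them, for $0<h<1$,
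$$\|\psi(\cdot+h)-\psi\|_2^2\le4h+4\sum_{n\ge1}2^{n-1}\min(h,4^{-n})=O(\sqrt h).$$
By Eq. (15), $\psi\in\mathcal S_\alpha$ for $\alpha<1/4$. Hence $C_q<\infty$.

*Proof of Theorem 4.* For a test function $f$, we have $\int fx=\int(f+\mathcal Kf)\xi$, where
$$(\mathcal Kf)(t)=\int_0^1\kappa(v)f(t+v)\,dv,\qquad\|\mathcal K\|\le\int_0^1\kappa=\tfrac12 .$$
The standard deviation of $\int fx$ thus lies between $\frac12\|f\|$ and $\frac32\|f\|$.

Put a cut at 0, and let $f$ and $g$ be supported before and after it. Then $f+\mathcal Kf$ is supported before the cut. The part of $\mathcal Kg$ before the cut is $\Gamma g$, where $\Gamma$ now has kernel $\kappa(a+b)$, up to reflection of the past axis. Consequently
$$\mathrm{Cov}\Big(\int fx,\int gx\Big)=\langle f+\mathcal Kf,\Gamma g\rangle,\qquad\mathrm{Var}\int gx\ge\|\Gamma g\|^2+\tfrac14\|g\|^2\ge2\|\Gamma g\|^2 .$$

Let $r_1\ge r_2\ge\dots$ be the canonical correlations between the two parts of any finite record. The min–max principle gives $r_j^2\le\min\{1/2,\,4s_j(\Gamma)^2\}$, where $s_j$ denotes the singular values. The Fourier coefficients of $\kappa$ are $O(|l|^{\beta-1})$. The argument for Eq. (14), with $0<\alpha<1/2-\beta$, then gives $r_j^2=O(j^{-1-2\alpha})$, uniformly in $\delta$, $L$ and the cut.

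For the quantum bound, prepare the wavefunction equal to the square root of the density of the record. Measure one coordinate per step and keep the rest. This simulator is exact, and its memory entropy is the entanglement of the wavefunction across the cut.

Linear changes of variable on each side reduce the state to independent pairs with correlations $r_j$. By Mehler's formula, a pair with correlation $r=2z/(1+z^2)$, where $0\le z<1$, has Schmidt probabilities $(1-z^2)z^{2n}$. Since $z\le r$ and $r^2\le1/2$, its entropy is at most $2h_2(r^2)$, where $h_2$ is the binary entropy. The sum over $j$ is uniformly bounded, and Lemma 3 bounds $R_q(\delta)$.

For the classical bound, the common information of two Gaussian vectors is $\frac12\sum_j\log\frac{1+r_j}{1-r_j}$ (Ref. [19], Corollary 1). This is at least $\sum_jr_j$.

Use the normalised indicator functions of the steps as a basis. The covariance matrix on each side has norm at most $9/4$. So $\sum_jr_j$ is at least $4/9$ times the trace norm of the cross-covariance matrix.

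Let $n=\lfloor1/\delta\rfloor-1$. There are $n$ disjoint pairs of steps, $n$ steps apart, that straddle the cut. Within each pair, all time differences lie in $(1-3\delta,1)$. Since $\kappa\ge0$, each pair has covariance at least $\frac14\delta(3\delta)^{-\beta}$. The trace norm is at least the sum of these $n$ entries, and $n\delta\ge1/2$. Lemma 2 gives
$$R_c(\delta)\ge\frac49\cdot\frac18\,(3\delta)^{-\beta}\ge\frac{\delta^{-\beta}}{32}.\qquad∎$$
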